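# Not Guessing Among Many Actions: What Can Be Achieved and at What Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker chooses among $n$ actions with payoffs in $[0,1]$ after seeing an independent sample of each, the smallest of size $m$. Following Schlag (2025), a rule is non-guessing if in every environment it earns in expectation at least as much as a given mixed action, here assumed to have full support. We characterize what such rules achieve as the samples grow in proportion. Near any environment with equal means and positive variances, their limits are exactly the non-guessing rules of the normal limit experiment. The rules we construct meet the constraint exactly, at every sample size.

With two actions, one such rule comes within $o(m^{-1/2})$ of dominating all others. With three or more, none does. We then price the constraint for Bayesians who have a positive Lipschitz prior density over the distributions on a finite set of payoffs. With two actions it multiplies their regret in the limit by $1+z^2$, where $z$ is the normal quantile of the benchmark weight on one action. With three or more actions the factor is one. A single rule attains these factors for all such priors.

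Keywords: distribution-free, treatment choice, limit experiment, Stein's method, A/B/C testing

## 1 Introduction

Data is meant to improve decisions. Schlag (2025) turns this into a requirement. A decision maker starts with a mixed action $q$, the pseudo prior. A rule for using data is non-guessing if its expected payoff is at least that of $q$, whatever the true environment. He shows that Bayesians typically fail this requirement, as does the empirical success rule, which picks the highest sample mean. For two actions he identifies the best non-guessing rule among those that are linear in each observed payoff.

Three questions decide whether this can be a general theory of choice from data. What can be done with more than two actions? What can be done without linearity, which in effect replaces each payoff by a coin flip? And how much does a Bayesian give up by accepting the requirement? We answer all three for large samples, holding fixed the number of actions and a pseudo prior with full support.

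The difficulty is that the requirement leaves no room for approximation. When all means are equal, the expected choice must equal $q$ exactly, whatever the shapes of the distributions. One cannot be conservative, as too little weight on one action is too much on another. This suggests that much of what is possible with normal data is out of reach.

Our central result (Theorem 6) is that nothing is lost in the limit. Take an environment with equal means and positive variances, and let the samples grow in proportion. Near this environment the data looks normal. Every rule that is non-guessing for this normal data is the limit of rules that are exactly non-guessing, at every sample size and in every environment. There are no other limits.

The construction is easy to describe. Remove one observation of each action. Shift weight between any two actions in proportion to the difference of their removed payoffs, at a rate computed from the remaining data. Then average over all ways of removing observations. When the means are equal, the expected shift is zero however the rates are computed. Suitable rates are found by solving a differential equation.

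We use this to build a particular rule. When all actions look similar, it approximately picks the highest sample mean after adding a handicap to each action. When they do not, it follows the empirical success rule. With two actions, no non-guessing rule beats it in any environment by more than $o(m^{-1/2})$, where $m$ is the smaller sample size (Theorem 10). Linearity turns out to be expensive. If payoffs have means near $0.5$ and standard deviation $0.1$, the best linear rule asymptotically needs at least 25 times as much data. With three or more actions no rule is dominant, even in this approximate sense.

Finally we turn to Bayesians with a positive Lipschitz density over the distributions on a finite set of payoffs, again with proportional samples. With two actions, not guessing multiplies their regret in the limit by $1+z^2$, where $z=\Phi^{-1}(q_1)$. This is $3.7$ when $q_1=0.95$. With three or more actions the factor is one, for every pseudo prior with full support (Theorem 11). Our rule attains these factors without knowing the prior.

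The reason is the following. With two actions, decisions are hard precisely when the constraint binds. With three, the typical hard decision involves two close contenders and a third action that is clearly worse. Dropping the third creates a surplus over $q$ that pays for any mistake between the first two. For binary payoffs we find the exact order of what remains. Except for one special pseudo prior, the price of not guessing is of order $m^{-n/2}$ (Theorem 12).

### 1.1 Related Literature

The model and the criterion are those of Schlag (2025). They descend from improving imitation rules (Schlag, 1998) and expedient learning rules (Börgers et al., 2004). His best linear rule extends the test of Tocher (1950). Our construction can be read as proportional imitation at a rate that depends on the rest of the data.

Manski (2004) studies treatment choice by its finite sample performance. Hirano & Porter (2009) bring limit experiments to this problem, and Joo (2025) treats asymptotic minimax regret with many treatments. That limits of rules are rules for normal data is standard (van der Vaart, 1998). Our contribution is the converse under a constraint that must hold exactly in finite samples.

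For inference on a mean, finite sample validity is known to be compatible with efficiency. See Romano & Wolf (2000) and, more recently, Martinez-Taboada & Ramdas (2026) and Ming et al. (2026). Zhu & Duchi (2026) develop a leave-one-out duality for tests of the mean of a nonnegative variable. Validity is an upper bound on an error probability. Non-guessing requires an equality at every tie and an inequality in every other environment, and it concerns a choice among many actions.

We borrow several tools. Leave-one-out statistics with mean zero under a moment restriction appear in Hoeffding (1977). The expansion in Section 4 is that of Stein (1972), and Lemma 4 adapts the solution of Stein's equation due to Barbour (1990) and Götze (1991). They bound the error of a normal approximation, whereas we build this error into the rule so that it cancels. Finding the handicaps is the inversion of choice probabilities of Hotz & Miller (1993) and Berry (1994), which is an optimal transport problem (Galichon & Salanié, 2022). Paying for small errors out of a sure gain is also an idea in the monotone learning rules of Bousquet et al. (2022).

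Section 2 sets up the model. Section 3 studies normal data and Section 4 presents the construction. Section 5 contains the characterization and our rule. Section 6 makes the comparison with Bayesians and Section 7 concludes. Theorems 6 and 12 are proved in the appendix.

## 2 The Model

There are $n\ge2$ actions. An environment $G$ assigns to each action $a$ a distribution $G_a$ with finite support in $[0,1]$, mean $\mu_a$ and variance $\mathrm{Var}_a$. It is a *tie* if all means are equal. The data set $X$ contains $m_a$ payoffs $x_{a,1},\dots,x_{a,m_a}$ drawn from $G_a$ for each $a$, all independently. A rule $f$ maps data sets into mixed actions. The pseudo prior $q$ is a mixed action with $q_{\min}=\min_aq_a>0$. Let
$$\mathrm{Gain}(f,G)=(E_Gf-q)\cdot\mu,\qquad \mathrm{Reg}(f,G)=\max_a\mu_a-E_Gf\cdot\mu .$$

**Definition 1 (Schlag, 2025)** *A rule $f$ is* non-guessing *if $\mathrm{Gain}(f,G)\ge0$ for all $G$.*

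We use two results of Schlag (2025, Propositions 5 and 11).¹ First, a non-guessing rule satisfies $E_Gf=q$ at every tie. Second, a rule that is non-guessing for payoffs in $\{0,1\}$ extends to a non-guessing rule for payoffs in $[0,1]$. To obtain the extension, independently replace each payoff $x$ by $1$ with probability $x$ and by $0$ otherwise. Rules obtained by this *randomization trick* are the linear ones. Their expected choice depends only on the means.

Let $m=\min_am_a$ and rescale by setting
$$\theta=\sqrt m\,\mu,\qquad v_a=m\,\mathrm{Var}_a/m_a .$$
Limits are taken as $m\to\infty$ with $n$ and $q$ fixed. Samples are *proportional* if $m/m_a\to\lambda_a>0$ for all $a$.

The *spread* of $y\in\mathbb R^n$ is $s(y)=\max_ay_a-\min_ay_a$, and $s_G=s(\mu)$. The payoffs of two mixed actions differ by at most $s_G$, and $\max_a\mu_a-q\cdot\mu\ge q_{\min}s_G$. We write $|\cdot|$ for the sum of the absolute values of the entries. So $|e\cdot y|\le|e|\,s(y)$ if the entries of $e$ sum to zero. The standard normal cdf is $\Phi$. Positive constants $C,c$ may change from line to line and never depend on $G$, $X$ or $m$.

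The empirical success rule $g$ picks an action with the highest sample mean. Suppose it has at least $m/2$ observations of each action. By Hoeffding's inequality, with $t_b=\max_a\theta_a-\theta_b$,
$$E_Gg_b\le e^{-t_b^2/2},\qquad\text{hence}\qquad \mathrm{Reg}(g,G)\le n/\sqrt m. \tag{1}$$
So its gain is nonnegative whenever $\sqrt m\,s_G\ge n/q_{\min}$.

¹ Our rules need not be continuous or monotone in the payoffs. Proposition 8 in Schlag (2025) asserts both properties for all non-guessing rules, but it does not hold in this generality. For $q=(\frac12,\frac12)$, the rule $f_1=\frac12+\frac12(x_{1,1}-x_{2,1})1\{x_{1,2}\le\frac12\}$ is non-guessing and has neither.

## 3 First Insights from Normal Data

In the *normal model* one observes $W\sim N(h,S)$ in $\mathbb R^d$, where $d\ge n$. The matrix $S$ is known, diagonal and positive definite. The mean $h\in\mathbb R^d$ is unknown, and $\theta=(h_1,\dots,h_n)$ lists the payoffs of the actions. Write $Y=(W_1,\dots,W_n)$ and $v_a=S_{aa}$ for $a\le n$. The other coordinates stand for other features of the payoff distributions.

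A rule is a measurable map $\varphi$ from $\mathbb R^d$ to mixed actions. Its *choice function* $P(h)=E_h\varphi(W)$ has bounded derivatives of all orders. The rule is non-guessing if $(P(h)-q)\cdot\theta\ge0$ for all $h$. Moving one coordinate of $\theta$ slightly up and down shows that then $P(h)=q$ whenever $s(\theta)=0$.

Let $p_a(y;v)$ be the probability that $a$ maximizes $y_a+\sqrt{v_a}Z_a$, where the $Z_a$ are independent standard normal.

**Proposition 2** *(i) For each $v\in(0,\infty)^n$ there is a unique vector $\kappa(v)$ with entries summing to zero such that $p(\kappa(v);v)=q$. It is infinitely differentiable in $v$. The* handicap rule*, which maximizes $Y_a+\kappa_a(v)$, has choice function $H(\theta;v)=p(\theta+\kappa(v);v)$. For each compact subset of $(0,\infty)^n$ there is $\gamma>0$ such that, for $v$ in this set and all $\theta$,*
$$(H(\theta;v)-q)\cdot\theta\ \ge\ \gamma\min\{s(\theta),s(\theta)^2\}. \tag{2}$$

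*(ii) A rule that earns at least as much as the handicap rule at every $h$ equals it almost everywhere.*

*(iii) If $n\ge3$, no non-guessing rule earns at every $h$ at least as much as all other non-guessing rules.*

With two actions and $z=\Phi^{-1}(q_1)$ we have
$$H_1(\theta;v)=\Phi\Big(z+\frac{\theta_1-\theta_2}{\sqrt{v_1+v_2}}\Big). \tag{3}$$

**Proof.** (i) The function $U(y)=E\max_a(y_a+\sqrt{v_a}Z_a)$ is convex with gradient $p$. Its Hessian $Dp$ has negative entries off the diagonal and zero row sums. So it is positive definite on the vectors whose entries sum to zero. Since $U(y)-q\cdot y\ge q_{\min}s(y)$, this function has a unique minimizer $\kappa$ among such vectors, and there $p=q$. Differentiability follows from the implicit function theorem. Finally,
$$(H(\theta;v)-q)\cdot\theta=\int_0^1\theta'Dp(\kappa+t\theta;v)\,\theta\,dt .$$
The integrand is nonnegative, and by compactness it is at least $\gamma s(\theta)^2$ when $t\,s(\theta)\le1$.

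(ii) Such a rule $\varphi$ is non-guessing, so $E_0\varphi=q$. Draw the $\theta_a$ independently from $N(0,\varepsilon v_a)$ and set the other coordinates of $h$ to zero. The average gain is
$$\varepsilon\sum_av_a\,\partial_aP_a(0)+o(\varepsilon)=\varepsilon E_0[\varphi\cdot Y]+o(\varepsilon).$$
So $E_0[\varphi\cdot Y]$ is at least its value under the handicap rule. But
$$E_0[\varphi\cdot Y]=E_0[\varphi\cdot(Y+\kappa)]-q\cdot\kappa\le E_0\max_a(Y_a+\kappa_a)-q\cdot\kappa,$$
with equality only if $\varphi$ is the handicap rule almost everywhere.

(iii) By (ii) it suffices to beat the handicap rule at one point. Let $\alpha$ be the probability vector proportional to $(1/v_a)_a$. Let $\varphi'$ choose action 1 if $Y_1-\alpha\cdot Y$ exceeds the cutoff that makes this happen with probability $q_1$ at $h=0$. Otherwise it chooses $b\ne1$ with probability $q_b/(1-q_1)$. Its choice function is Lipschitz, depends only on differences of the $\theta_a$, and equals $q$ at ties. So its gain is at least $-C\min\{s(\theta),s(\theta)^2\}$. By (2), the handicap rule remains non-guessing when mixed with a small weight on $\varphi'$.

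Let $h^*$ have payoffs $(1-\alpha_1,-\alpha_1,\dots,-\alpha_1)$ and zeros elsewhere. The gain of any rule at $h^*$ is $P_1(h^*)-q_1$. The likelihood ratio of $h^*$ to $0$ is strictly increasing in $Y_1-\alpha\cdot Y$. For $n\ge3$ the region where the handicap rule chooses action 1 is an intersection of at least two half spaces with independent normals, so it is not a half space. By the Neyman–Pearson lemma, $\varphi'$ earns strictly more at $h^*$. Hence so does the mixture. ■

## 4 Leave-One-Out Rules

We now return to the actual data. As we later set some observations aside, in this section we only assume $m_a\ge m/2\ge2$.

Fix bounded functions $\xi_1,\dots,\xi_d$ on $[0,1]$, each attached to an action. For $j\le n$ the function $\xi_j$ is attached to action $j$ and equals $x-\mu^0$, where $\mu^0$ is a fixed constant. Let $W_j$ be $\sqrt m$ times the sample mean of $\xi_j$ over the payoffs of its action. Let $h^G$ and $S^G$ be the mean and covariance matrix of $W$.

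If $\xi_j$ and $\xi_l$ are both attached to $a$, let $\hat S_{jl}$ be $m/m_a$ times their covariance under the empirical distribution of $a$. Otherwise let $\hat S_{jl}=0$. Let $\mathcal S$ be the closure of the set of all possible $S^G$ and $\hat S$. It is compact.

Call a function of $(w,S)\in\mathbb R^d\times\mathcal S$ *smooth* if it and its derivatives in $w$ up to order three are bounded, and it is Lipschitz in $S$ uniformly in $w$. Let $\Psi$ be a smooth function whose values are $n\times n$ matrices with zero row and column sums. Write $\Psi_b$ for its $b$th column and define
$$\mathcal A\Psi(w,S)=\sum_{b\le n}\Big(w_b\Psi_b(w,S)-\sum_{j\le d}S_{bj}\,\partial_j\Psi_b(w,S)\Big).$$
Let $E_{h,S}$ denote expectation over $w\sim N(h,S)$, with the second argument held at $S$. Integration by parts gives, also for singular $S$,
$$E_{h,S}\,\mathcal A\Psi=(E_{h,S}\Psi)\,\theta,\qquad\theta=(h_1,\dots,h_n). \tag{4}$$

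An index $i=(i_1,\dots,i_n)$ selects one observation of each action. Let $x_i\in[0,1]^n$ list the selected payoffs. Let $W^{-i}$ and $\hat S^{-i}$ be computed from the remaining data, keeping the factors $\sqrt m$ and $m/m_a$. Define
$$F(X)=q+\frac{\sqrt m}{m_1\cdots m_n}\sum_i\Psi(W^{-i},\hat S^{-i})\,x_i. \tag{5}$$
The entries of $F$ sum to one, so $F$ is a rule provided they are nonnegative.

**Proposition 3** *Suppose that $\varphi=q+\mathcal A\Psi$ is also smooth. Then there is $C$ such that, for all sample sizes $m_a\ge m/2\ge2$,*

*(i) $|F(X)-\varphi(W,\hat S)|\le Cm^{-1/2}$ for every data set $X$,*

*(ii) $|E_GF-E_{h^G,S^G}\,\varphi|\le Cm^{-1/2}\min\{1,\sqrt m\,s_G\}$ for every environment $G$.*

Part (i) has no exceptional data sets, which will keep $F$ inside the simplex. The error in part (ii) vanishes at ties, and it does so fast enough to be covered by a gain of the size in (2).

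**Proof.** (i) Let $e_i=W-W^{-i}$. If $\xi_j$ is attached to $a$ and has sample mean $\bar\xi_j$, then
$$e_{ij}=\frac{\sqrt m\,(\xi_j(x_{a,i_a})-\bar\xi_j)}{m_a-1}.$$
So $|e_i|\le Cm^{-1/2}$. Also $|\hat S^{-i}-\hat S|\le C/m$. By Taylor's theorem, uniformly in $X$ and $i$,
$$\Psi(W^{-i},\hat S^{-i})=\Psi(W,\hat S)-\sum_je_{ij}\,\partial_j\Psi(W,\hat S)+O(1/m).$$
Multiply by $\sqrt m\,x_i$ and average over $i$. The average of $\sqrt m\,x_{b,i_b}$ is $W_b+\sqrt m\,\mu^0$, and the constant drops out because the rows of $\Psi$ sum to zero. The average of $\sqrt m\,x_{b,i_b}e_{ij}$ is $\hat S_{bj}\,m_b/(m_b-1)$. This includes the case where $\xi_j$ is attached to another action, in which both sides are zero. Part (i) follows.

(ii) Lindeberg's replacement argument shows that a function with bounded third derivatives has the same expectation under $W$ and under $N(h^G,S^G)$, up to
$$C\sum_am_a(\sqrt m/m_a)^3\le Cm^{-1/2}.$$
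Moreover $E_G|\hat S-S^G|\le Cm^{-1/2}$. So every smooth function $K$ satisfies
$$|E_GK(W,\hat S)-E_{h^G,S^G}K|\le Cm^{-1/2}.$$
The same holds with $(W^{-i},\hat S^{-i})$ in place of $(W,\hat S)$. Taking $K=\varphi$ and using (i) gives the bound $Cm^{-1/2}$.

Next, $x_i$ has mean $\mu$ and is independent of the remaining data. So
$$E_GF-q=E_G\big[\Psi(W^{-i},\hat S^{-i})\big]\sqrt m\,\mu .$$
Compare this with (4) and take $K=\Psi$. The two matrices have zero row sums and differ by at most $Cm^{-1/2}$. This gives the bound $Cm^{-1/2}\sqrt m\,s_G$. ■

The next lemma supplies $\Psi$ for a given $\varphi$.

**Lemma 4** *Let $\varphi:\mathbb R^d\to\mathbb R^n$ be bounded with bounded derivatives of all orders. Let $Z\sim N(0,S)$ and let the matrix $\Pi$ satisfy $\Pi S(I-\Pi)'=0$. Put*
$$w_t=t\,\Pi w+(I-\Pi)w+\sqrt{1-t^2}\,\Pi Z,\qquad\Psi(w)=\int_0^1E[D\varphi(w_t)]\,\Pi\,dt .$$
*Then $\sum_{b\le d}\big(w_b\Psi_b-\sum_jS_{bj}\partial_j\Psi_b\big)=\varphi(w)-E\varphi(w_0)$.*

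**Proof.** Treat each entry of $\varphi$ separately. Integration by parts gives
$$\tfrac{d}{dt}E\varphi(w_t)=E[D\varphi(w_t)]\,\Pi w-t\,\mathrm{tr}\big(E[D^2\varphi(w_t)]\,\Pi S\Pi'\big).$$
The first term integrates to $\sum_bw_b\Psi_b$. Since $\Pi S(t\Pi+I-\Pi)'=t\,\Pi S\Pi'$, the term subtracted integrates to $\sum_{b,j}S_{bj}\partial_j\Psi_b$. ■

We apply this to the handicap rule, after adding a little noise to make it smooth. Take $d=n$, $\mu^0=0$, $\Pi=I$ and $S=\mathrm{diag}(v)$. For $\eta\in(0,1]$, identified with the vector $(\eta,\dots,\eta)$, let
$$\varphi^\eta(y,v)=p\big(y+\kappa(v+\eta);\eta\big),\qquad\Psi^\eta(y,v)=\int_0^1Dp\big(ty+\kappa(v+\eta);\,\eta+(1-t^2)v\big)\,dt .$$
The expectation of $\varphi^\eta$ under $N(\theta,\mathrm{diag}(v))$ is $H(\theta;v+\eta)$, which is $q$ at $\theta=0$. So Lemma 4 gives $\varphi^\eta=q+\mathcal A\Psi^\eta$. Both functions are smooth, since all derivatives of $p$ are bounded when the variances lie in a compact subset of $(0,\infty)^n$. The rows and columns of $\Psi^\eta$ sum to zero. Let $F^\eta$ be given by (5).

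**Lemma 5** *For each $\eta\in(0,1]$ there are $\gamma\in(0,1]$ and $m_0$ with the following property. If $m\ge m_0$, all $m_a\ge m/2$ and $m^{-1/4}\le\varepsilon\le\frac12$, then $u=(1-\varepsilon)F^\eta+\varepsilon q$ is a rule. All its entries are at least $\varepsilon q_{\min}/2$, and for all $G$*
$$\mathrm{Gain}(u,G)\ge\gamma\,s_G\min\{1,\sqrt m\,s_G\},\qquad|E_Gu-H(\theta;v+\eta)|\le3\varepsilon .$$

**Proof.** By Proposition 3(i) the entries are at least $\varepsilon q_{\min}-Cm^{-1/2}$. Let $\gamma_0$ be the constant in (2) for variances in $[\eta,2]^n$. By Proposition 3(ii) the gain of $F^\eta$ is at least $(\gamma_0-Cm^{-1/2})s_G\min\{1,\sqrt m\,s_G\}$, and the distance in the last claim is at most $2\varepsilon+Cm^{-1/2}$. ■

## 5 Data Sets with Any Number of Actions

### 5.1 What Can Be Achieved in Large Samples

Let the samples be proportional. Fix a tie $G^0$ with common mean $\mu^0$ in which all variances are positive. For each action $a$, choose an orthogonal basis of the functions on the support of $G^0_a$ that have mean zero under $G^0_a$, starting with $x-\mu^0$. Set the other basis functions to zero off the support. Together these are our functions $\xi_1,\dots,\xi_d$. Let $\nu_j$ be the variance of $\xi_j$ under $G^0$.

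For $h\in\mathbb R^d$ and large $m$, let $G^{m,h}_a$ have density
$$1+\sum_{j\text{ attached to }a}\frac{h_j\,\xi_j}{\sqrt m\,\nu_j}$$
with respect to $G^0_a$. This describes all environments near $G^0$ with the same supports. Under $G^{m,h}$ the mean of $W$ is $h$, and $\mu_a=\mu^0+h_a/\sqrt m$. The *normal model at $G^0$* has the diagonal covariance matrix $S^0$, where $S^0_{jj}=\lambda_a\nu_j$ for $j$ attached to $a$.

**Theorem 6** *Let the samples be proportional and let $G^0$ be a tie with positive variances.*

*(i) Every sequence of non-guessing rules $f_m$ has a subsequence along which $E_{G^{m,h}}f_m\to P(h)$ for all $h$, where $P$ is the choice function of a non-guessing rule in the normal model at $G^0$.*

*(ii) Conversely, for every such $P$ there are non-guessing rules $f_m$ with $E_{G^{m,h}}f_m\to P(h)$, uniformly on bounded sets of $h$.*

The rules in (ii) satisfy Definition 1 in all environments, including those far from $G^0$ and those with other supports. No regularity is required of the normal rule.

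The proof is in Section 8.1. We smooth the normal rule in a way that keeps it non-guessing, and we use it only when $\hat S$ is close to $S^0$. A small weight on the handicap rule then provides a gain that covers all remaining errors.

**Corollary 7** *Let $n\ge3$ and let the samples be proportional. For every sequence of non-guessing rules $f_m$ there are non-guessing rules $f_m'$ with*
$$\limsup_m\ \sqrt m\,\sup_G\big(\mathrm{Gain}(f'_m,G)-\mathrm{Gain}(f_m,G)\big)>0 .$$
*For all large $m$, no rule is dominant among the linear non-guessing rules.*

**Proof.** Let $G^0$ be a tie with payoffs in $\{0,1\}$ and mean $\frac12$. Take a limit of $f_m$ as in Theorem 6(i). By Proposition 2(iii), some non-guessing normal rule beats it at some $h$. Theorem 6(ii) turns this rule into $f'_m$. The environments $G^{m,h}$ are binary, so by the randomization trick $f_m'$ can be taken to be linear. The argument applies along any subsequence, which gives the second claim. ■

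### 5.2 Using Other Rules Without Guessing

Away from ties the constraint hardly binds. To exploit this we need a way to switch from a cautious rule to an incautious one without disturbing the equality at ties.

**Lemma 8** *Let $0<2\beta\le\gamma\le1$ and $M,R\ge1$. Let $u$ and $g$ be rules for the same data set such that*

- *all entries of $u$ are at least $2\beta$, and $\mathrm{Gain}(u,G)\ge\gamma s_G\min\{1,\sqrt M s_G\}$ for all $G$,*
- *$\mathrm{Gain}(g,G)\ge0$ whenever $\sqrt Ms_G\ge R$.*

*Let $k$ be a positive integer with $\sqrt{2nk/M}\le\gamma/(2R)$. Given $(n-1)k$ further observations of each action, there is a non-guessing rule $f$ with $E_Gf=(1-\tau)E_Gu+\tau E_Gg$, where $\tau=\tau(G)\in[-1,1]$ satisfies*
$$|\tau|\le\sqrt{2nk}\,s_G,\qquad1-\tau\le(4n/\beta)\,e^{-ks_G^2/16}. \tag{6}$$

**Proof.** For each $a\ne1$, form $k$ pairs consisting of a further observation of $a$ and one of action 1, using no observation twice. Turn each pair into a random sign whose conditional mean is the difference of the two payoffs. These signs are independent and have mean $\mu_a-\mu_1$.

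For each $a\neq1$, raise an alarm if the sum of its $k$ signs is large in absolute value. Randomize at the cutoff so that for fair signs this has probability exactly $\alpha$, where $1-(1-\alpha)^{n-1}=\beta$. Thus $\alpha\ge\beta/n$. Let $J$ be the probability, given the further observations, of at least one alarm. Put
$$T=\frac{J-\beta}{1-\beta}\in[-2\beta,1],\qquad f=u+T(g-u),\qquad\tau=E_GT .$$
The lower bound on $u$ makes $f$ a rule, and independence gives the formula for $E_Gf$.

By Pinsker's inequality, the signs are within total variation distance $\sqrt{nk/2}\,s_G$ of fair signs. This gives the first bound in (6). By Hoeffding's inequality the cutoff is at most $t_0=\sqrt{2k\ln(2/\alpha)}$. Some $a$ has $|\mu_a-\mu_1|\ge s_G/2$. It raises no alarm with probability at most
$$\exp\Big(-\frac{(ks_G/2-t_0)_+^2}{2k}\Big)\le\frac2\alpha\,e^{-ks_G^2/16},$$
where we used $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$. This gives the second bound.

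It remains to check the gain. If $\sqrt Ms_G<R$, then $|\tau|\le\gamma\sqrt Ms_G/(2R)\le\frac12$ and $\mathrm{Gain}(u,G)\ge\gamma\sqrt Ms_G^2/R$. Hence
$$\mathrm{Gain}(f,G)\ge\tfrac12\mathrm{Gain}(u,G)-|\tau|s_G\ge0 .$$
If $\sqrt Ms_G\ge R$, both gains are nonnegative, which settles the case $\tau\ge0$. For $\tau<0$ the gain is at least $\gamma s_G-2\beta s_G\ge0$. ■

A first consequence holds for all sample sizes and for every rule, Bayesian or not.

**Theorem 9** *There are constants $C,c>0$, depending only on $n$ and $q$, with the following property. For every rule $g$ and every $k\ge1$ there is a non-guessing rule $f$, using $k$ more observations of each action than $g$, such that for all $G$*
$$\mathrm{Gain}(f,G)\ge\mathrm{Gain}(g,G)-C\,s_G\,e^{-cks_G^2}.$$

The exponent involves the gap between the best and the worst action. The gap between the best two plays no role.

**Proof.** For bounded $k$, take $f=q$ and $C$ large. Otherwise split the new data into three parts, each with $M=\lfloor k/3\rfloor$ observations per action. Use the first part for the rule $u$ of Lemma 5, with $\eta=1$, $\varepsilon=\frac12$ and $M$ in place of $m$.

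Let $\bar x$ be the sample means in the second part and let $\delta=q_{\min}/4$. Define $g'$ as follows. Draw an action $b$ from $g$. If $\bar x_b<\max_a\bar x_a-\delta s(\bar x)$, replace $b$ by an action with the highest $\bar x_a$.

Except with probability at most $2n\exp(-M\delta^2s_G^2/8)$, we have $|\bar x_a-\mu_a|\le\delta s_G/4$ for all $a$. In that case $s_G/2\le s(\bar x)\le3s_G/2$, so any replacement raises the mean payoff. Also, the final action has mean at least
$$\max_a\mu_a-2\delta s_G\ge q\cdot\mu+q_{\min}s_G/2 .$$
Hence $g'$ loses at most $Cs_Ge^{-cks_G^2}$ relative to $g$, and its gain is nonnegative once $\sqrt Ms_G$ exceeds a constant $R$.

Apply Lemma 8 to $u$ and $g'$, with $\beta$ a small constant and a small fixed fraction of the third part as the further observations. The additional loss is at most $(1-\tau)s_G$, which (6) bounds as required. ■

### 5.3 A "Best" Rule

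We now define our rule $f^*_m$. It depends only on $q$ and the sample sizes.

Let $k=\lfloor m^{9/10}\rfloor$ and set aside $(n-1)k$ observations of each action. On the remaining data, let $u$ be the rule of Lemma 5 with $\varepsilon=m^{-1/4}$, and let $g$ be the empirical success rule. Combine them by Lemma 8 with
$$M=m,\qquad R=n/q_{\min},\qquad\beta=\varepsilon q_{\min}/4 .$$
For fixed $\eta$, the hypotheses of both lemmas hold once $m$ exceeds a threshold that depends only on $\eta$, $n$ and $q$. Let $\eta=\eta_m$ tend to zero so slowly that they hold for all but finitely many $m$. For the remaining $m$, set $f_m^*=q$. Then $f^*_m$ is non-guessing for all sample sizes.

We record its properties. Let
$$\tilde v_a=\frac{m\,\mathrm{Var}_a}{m_a-(n-1)k}+\eta_m,$$
so that $\tilde v-v\to0$ uniformly in $G$. Let $\mathrm{Reg}_H$ be the regret of the mixed action $H(\theta;\tilde v)$. By (6), for large $m$,
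$$|\tau|\le Cm^{-1/20}s(\theta),\qquad\text{and}\qquad1-\tau\le m^{-2}\ \text{ if }s_G>m^{-2/5}. \tag{7}$$
Together with Lemma 5 this gives, for large $m$ and all $G$,
$$\mathrm{Reg}(f_m^*,G)\le(1-\tau)\mathrm{Reg}_H+\tau\,\mathrm{Reg}(g,G)+6m^{-1/4}s_G1\{s_G\le m^{-2/5}\}+m^{-2}. \tag{8}$$

**Theorem 10** *(i) Let $n=2$ and $m\to\infty$, with samples arbitrarily unbalanced. Then*
$$\sup_G\ \sup_{f\text{ non-guessing}}\big(\mathrm{Gain}(f,G)-\mathrm{Gain}(f_m^*,G)\big)=o(m^{-1/2}).$$

*(ii) Let $n\ge2$ and let the samples be proportional. At every tie with positive variances, $E_{G^{m,h}}f_m^*$ converges to the choice function of the handicap rule. No sequence of non-guessing rules has a limit there that earns at least as much for all $h$ and more for some $h$.*

**Proof.** Part (ii) follows from (7), Lemma 5, Proposition 2 and Theorem 6(i).

For (i), consider any sequence of environments and of non-guessing rules $f$. Write $t=\theta_1-\theta_2$ and $\sigma^2=v_1+v_2$. Passing to a subsequence and relabeling the actions, we may assume that $t\ge0$, $t\to\bar t\in[0,\infty]$ and $\sigma\to\bar\sigma$.

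If $\bar t=0$, any two rules differ in payoff by $o(m^{-1/2})$. If $\bar t=\infty$, or if $0<\bar t<\infty$ and $\bar\sigma=0$, then $\mathrm{Reg}(f^*_m,G)=o(m^{-1/2})$ by (1), (3), (7) and (8). In the remaining case let $\delta=\bar t/\bar\sigma$. Then $f^*_m$ chooses action 1 with a probability that tends to $\Phi(z+\delta)$. So it suffices to show that
$$\limsup E_Gf_1\le\Phi(z+\delta). \tag{9}$$

Let $G'_a$ have density $1+b_a(x-\mu_a)$ with respect to $G_a$, where
$$b_1=-\frac{t\sqrt m}{m_1\sigma^2},\qquad b_2=\frac{t\sqrt m}{m_2\sigma^2}.$$
Both coefficients tend to zero. The mean of action $a$ moves by $b_a\mathrm{Var}_a$, so $G'$ is a tie. Let $L$ be the likelihood ratio of the data under $G'$ to $G$. Then $E_G[f_1L]=q_1$, so for every $\ell>0$
$$E_Gf_1\le\ell q_1+E_G(1-\ell L)_+ .$$
Since $\sum_am_ab_a^2\mathrm{Var}_a=t^2/\sigma^2$, the central limit theorem shows that $\ln L$ converges under $G$ to $N(-\delta^2/2,\delta^2)$. For $\ell=e^{-\delta z-\delta^2/2}$ the right hand side therefore converges to $\Phi(z+\delta)$. ■

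Inequality (9) also measures the cost of linearity. A linear rule performs as it would in the binary environment with the same means. So it obeys (9) with $\mu_a(1-\mu_a)$ in place of $\mathrm{Var}_a$. Near a tie with mean $\mu^0$ and common variance $V>0$, it asymptotically needs at least $\mu^0(1-\mu^0)/V$ times as much data as $f^*_m$.

Theorem 10 can also be read as a result on hypothesis testing. With two actions, the weight that $f_m^*$ puts on action 1 is a randomized test of $\mu_1\le\mu_2$. This test has size exactly $q_1$, is unbiased in every finite sample, and has the limiting local power of Welch's $t$ test.

## 6 A Comparison with Bayesians

Call a prior $Q$ *regular* if there is a finite set $\mathcal X\subset[0,1]$, with at least two elements, such that $Q$ has a strictly positive Lipschitz density $\pi$ on the product of simplices $(\Delta\mathcal X)^n$. Let $B_m(f)=\int\mathrm{Reg}(f,G)\,dQ(G)$. Let $B_m$ be its minimum over all rules and $B^{NG}_m$ its infimum over non-guessing rules. The latter must satisfy Definition 1 also in the environments that the Bayesian rules out.

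**Theorem 11** *Let the samples be proportional and let $Q$ be regular. Then $mB_m$ has a positive finite limit, and with $z=\Phi^{-1}(q_1)$*
$$\lim\frac{B_m^{NG}}{B_m}=\lim\frac{B_m(f^*_m)}{B_m}=\begin{cases}1+z^2&\text{if }n=2,\\[2pt]1&\text{if }n\ge3.\end{cases}$$

Schlag (2025) observes that every Bayesian weakly prefers a non-guessing rule to $q$. With three or more actions much more is true. Every Bayesian with a regular prior finds $f_m^*$ asymptotically as good as their own optimal rule.

**Proof.** *Step 1: the empirical success rule $g$.* Fix an ordered pair of actions $a\ne b$. Use affine coordinates $(\mu_a-\mu_b,\zeta)$ on $(\Delta\mathcal X)^n$. Let $\pi_{ab}$ be the prior density in these coordinates, extended by zero. With $t=\sqrt m(\mu_a-\mu_b)$, choosing $b$ when $a$ is best contributes to $mB_m(g)$ the amount
$$\int\!\!\int_0^\infty t\,1\{a\text{ is best}\}\,E_Gg_b\ \pi_{ab}(t/\sqrt m,\zeta)\,dt\,d\zeta. \tag{10}$$
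Let $T_{ab}$ be the set of $\zeta$ for which $(0,\zeta)$ is an interior point at which $a$ and $b$ are strictly better than all other actions. It has positive measure. On $T_{ab}$ the central limit theorem gives $E_Gg_b\to\Phi(-t/\sigma)$, where $\sigma^2=\lambda_a\mathrm{Var}_a+\lambda_b\mathrm{Var}_b>0$. For almost all other $\zeta$ the integrand tends to zero. By (1), dominated convergence applies. As $\int_0^\infty t\,\Phi(-t/\sigma)\,dt=\sigma^2/4$, we obtain
$$mB_m(g)\to B:=\frac14\sum_{a\ne b}\int_{T_{ab}}\sigma^2\,\pi_{ab}(0,\zeta)\,d\zeta\in(0,\infty).$$
The limit is the same if $o(m)$ observations are set aside.

*Step 2: the Bayes rule.* Under the uniform prior the posterior is a product of Dirichlet distributions. Under this posterior, the mean of $\mu_a$ is within $C/m$ of the sample mean, and every coordinate of $G$ has variance at most $C/m$. Reweighting by $\pi$ changes the mean of $\mu_a$ by $\mathrm{Cov}(\mu_a,\pi)/E\pi$. This is $O(1/m)$ because $\pi$ is Lipschitz and bounded away from zero. So, in every data set with payoffs in $\mathcal X$,
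$$\text{each posterior mean is within }C/m\text{ of the sample mean.} \tag{11}$$
Therefore $B_m(g)-B_m$ is at most $2C/m$ times the probability that two sample means are within $2C/m$ of each other. This probability tends to zero, since the true means are almost surely distinct. Thus $mB_m\to B$.

*Step 3: $n\ge3$.* The $n-1$ differences $\mu_a-\mu_1$ have a bounded joint density, so
$$Q(s_G\le x)\le Cx^{n-1}. \tag{12}$$
Let $g$ now be the empirical success rule used in $f^*_m$. By (7),
$$\mathrm{Reg}(f_m^*,G)\le\mathrm{Reg}(g,G)+2s_G1\{s_G\le m^{-2/5}\}+m^{-2}.$$
The prior expectation of the middle term is $O(m^{-2n/5})=o(1/m)$. So $\limsup mB_m(f_m^*)\le B$. The claim follows from $B_m\le B_m^{NG}\le B_m(f_m^*)$.

*Step 4: $n=2$.* Write the regret of any sequence of non-guessing rules as the sum of the two integrals (10), using the same coordinate $\zeta$ in both. By (9), the limit inferior of the probability of a mistake is at least $\Phi(-z-t/\sigma)$ when action 1 is best. It is at least $\Phi(z-t/\sigma)$ when action 2 is best. For $Z$ standard normal,
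$$\int_0^\infty t\,\big[\Phi(-z-t/\sigma)+\Phi(z-t/\sigma)\big]\,dt=\frac{\sigma^2}2E(Z+z)^2=\frac{\sigma^2}{2}(1+z^2).$$
Fatou's lemma gives $\liminf mB^{NG}_m\ge(1+z^2)B$.

For $f^*_m$ use (8). By (12), its last two terms have prior expectation $O(m^{-21/20})$. By (1) and (3), its first two terms are at most $Cm^{-1/2}te^{-ct^2}$ in absolute value. For fixed $t$ we have $\tau\to0$ and $\tilde v-v\to0$. Dominated convergence gives $\limsup mB_m(f^*_m)\le(1+z^2)B$. ■

For $n\ge3$ the price $B_m^{NG}-B_m$ is thus $o(1/m)$. When the Bayesian believes that payoffs are binary, we can determine its order.

**Theorem 12** *Let the samples be proportional and let $Q$ be regular with $\mathcal X=\{0,1\}$. Then $B_m^{NG}-B_m\le Cm^{-n/2}$. If $q\ne p(0;\lambda)$, then also $B_m^{NG}-B_m\ge cm^{-n/2}$ for all large $m$.*

The excluded pseudo prior $p(0;\lambda)$ is the limiting choice of the empirical success rule at a binary tie. For balanced samples it is the uniform one. The proof is in Section 8.2.

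## 7 Conclusion

Not guessing is an exact requirement over a very large set of environments. Yet for large proportional samples, near ties with positive variances, it excludes only what it would exclude for normal data. With two actions there is an asymptotically dominant non-guessing rule, and a lopsided pseudo prior has a lasting cost. With three or more actions dominance is lost, but for Bayesians with regular priors the relative cost vanishes.

Our rules are non-guessing at every sample size, while their optimality is asymptotic. The constants depend on $n$ and $q$ and have not been optimized. We make no claim that $f_m^*$ improves on the best linear rule in small samples. Nor have we determined the exact order of the price for $n\ge3$ when payoffs are not binary.

## 8 Appendix

### 8.1 Proof of Theorem 6

(i) Under $G^0$, along a subsequence, $(f_m,W)$ converges in distribution to some $(f,Z)$ with $Z\sim N(0,S^0)$. A second order expansion shows that the log likelihood ratio of $G^{m,h}$ to $G^0$ is
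$$h'(S^0)^{-1}W-\tfrac12h'(S^0)^{-1}h+o_P(1).$$
The likelihood ratios and their limit all have mean one, so they are uniformly integrable. Hence $E_{G^{m,h}}f_m$ converges to $P(h)$, where $P$ is the choice function of $\varphi(w)=E[f\mid Z=w]$. The inequality $(E_{G^{m,h}}f_m-q)\cdot(h_1,\dots,h_n)\ge0$ passes to the limit.

(ii) Let $\varphi$ be non-guessing in the normal model, with choice function $P$. Write $\theta=(h_1,\dots,h_n)$ and let $N$ be the subspace of those $h$ with $s(\theta)=0$. Let $\Pi$ be the projection with kernel $N$ that is orthogonal for the inner product $x'(S^0)^{-1}y$. Then $\Pi S^0(I-\Pi)'=0$. Let $Z$ and $\tilde Z$ be independent $N(0,S^0)$. The parts $\Pi Z$ and $(I-\Pi)Z$ are independent, and the second is a nondegenerate normal vector on $N$.

*Step 1: smoothing.* For $r\in(0,1)$ let
$$\varphi_r(w)=E\varphi\big(r\Pi w+(I-\Pi)w+\sqrt{1-r^2}\,\tilde Z\big).$$
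This rule has bounded derivatives of all orders. The vector $\Pi(rZ+\sqrt{1-r^2}\tilde Z)+(I-\Pi)Z$ is $N(0,S^0)$ and independent of $(I-\Pi)\tilde Z$. So the choice function of $\varphi_r$ is
$$P_r(h)=E\,P\Big(rh+(I-\Pi)\big((1-r)h+\sqrt{1-r^2}\,\tilde Z\big)\Big).$$
The argument of $P$ lies in $rh+N$, so its payoff vector is $r\theta$ plus a constant. Hence $\varphi_r$ is non-guessing. As $P$ is Lipschitz, $P_r\to P$ uniformly on bounded sets when $r\to1$.

*Step 2: solving for the rates.* For $x\in N$ let $K(x)=E\varphi_r(x+\Pi Z)$. This function is bounded and continuous, and
$$EK(x+(I-\Pi)Z)=P_r(x)=q\quad\text{for all }x\in N .$$
The normal location family on $N$ is complete, so $K=q$ everywhere.

Apply Lemma 4 to $\varphi_r$, $S^0$ and $\Pi$. The resulting $n\times d$ matrix vanishes on $N$. So its last $d-n$ columns are zero and its rows sum to zero. Its columns sum to zero because the entries of $\varphi_r$ sum to one. Let $\Psi^0$ consist of its first $n$ columns. This function is bounded with bounded derivatives of all orders, and
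$$\mathcal A\Psi^0(w,S^0)=\varphi_r(w)-K((I-\Pi)w)=\varphi_r(w)-q .$$

*Step 3: other covariance matrices.* Let $\varepsilon\in(0,\frac12)$ and $\delta>0$. Put $\chi(S)=(1-|S-S^0|/\delta)_+$. Let $\varphi^1$ and $\Psi^1$ be the functions of Section 4 for $\eta=1$, evaluated at the first $n$ coordinates of $w$ and the first $n$ diagonal entries $v$ of $S$. The upper left $n\times n$ block of any $S\in\mathcal S$ is diagonal, so still $\varphi^1=q+\mathcal A\Psi^1$. Define
$$\Psi=(1-2\varepsilon)\chi\Psi^0+\varepsilon\Psi^1,\qquad\bar\varphi=q+\mathcal A\Psi .$$
Then
$$\bar\varphi=(1-2\varepsilon)\big[\chi\varphi_r+(1-\chi)q\big]+\varepsilon\varphi^1+\varepsilon q-(1-2\varepsilon)\chi\sum_{b,j}(S-S^0)_{bj}\,\partial_j\Psi^0_b. \tag{13}$$
So $\Psi$ and $\bar\varphi$ are smooth. In the rest of this step $C$ may depend on $r$, but not on $\varepsilon$ or $\delta$. The last term in (13) is at most $C\delta$ in norm. So all entries of $\bar\varphi$ are at least $\varepsilon q_{\min}-C\delta$.

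By (4), for all $h\in\mathbb R^d$ and $S\in\mathcal S$,
$$E_{h,S}\bar\varphi-q=(1-2\varepsilon)\chi\,(P_r(h)-q)+\varepsilon\,(H(\theta;v+1)-q)+e, \tag{14}$$
where
$$e=(1-2\varepsilon)\chi\,\big(E_{h,S}\Psi^0-E_{h,S^0}\Psi^0\big)\theta .$$
Changing the covariance matrix by at most $\delta$ changes the normal expectation of a function with bounded second derivatives by at most $C\delta$. Applied to $\Psi^0$ this gives $|e|\le C\delta\,s(\theta)$. Applied to $\varphi_r$ in (13) it gives $|e|\le C\delta$. Since $\varphi_r$ is non-guessing, (2) yields
$$(E_{h,S}\bar\varphi-q)\cdot\theta\ge(\varepsilon\gamma-C\delta)\min\{s(\theta),s(\theta)^2\}.$$
Choose $\delta$ so that $C\delta\le\varepsilon\min\{\gamma,q_{\min}\}/2$.

*Step 4: the rule.* Let $F$ be given by (5) for this $\Psi$. For large $m$, Proposition 3(i) shows that $F$ is nonnegative on every data set. Proposition 3(ii) shows that for all $G$
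$$\mathrm{Gain}(F,G)\ge\big(\varepsilon\gamma/2-O(m^{-1/2})\big)\,s_G\min\{1,\sqrt m\,s_G\},$$
where the $O$ term does not depend on $G$. So $F$ is a non-guessing rule for all large $m$.

Under $G^{m,h}$ the mean of $W$ is $h$ and its covariance matrix tends to $S^0$. By Proposition 3(ii) and (14), $E_{G^{m,h}}F$ converges, uniformly on bounded sets of $h$, to a function within $4\varepsilon$ of $P_r$.

Hence for each integer $j\ge1$ we can choose $r$, $\varepsilon$ and a threshold $M_j$ such that, for $m\ge M_j$, the rule is non-guessing and its expected choice is within $1/j$ of $P(h)$ for $|h|\le j$. Take the thresholds strictly increasing. Let $f_m$ be the $j$th rule when $M_j\le m<M_{j+1}$, and let $f_m=q$ when $m<M_1$. ■

### 8.2 Proof of Theorem 12

*Upper bound.* We may assume that $m$ is large. By the randomization trick it suffices to construct a rule that is non-guessing for binary payoffs. Let $g$ be the Bayes rule and let $\bar x$ be the vector of sample means. By (11), for all binary $G$,
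$$\mathrm{Reg}(g,G)\le C/m+2E_G\max_a|\bar x_a-\mu_a|\le C_0/\sqrt m .$$
Let $u$ and $\gamma$ be given by Lemma 5 with $\eta=1$ and $\varepsilon=\frac12$. Put $R_0=\max\{1,2C_0/\gamma\}$. For a large constant $R\ge2R_0$, let $\mathcal E$ be the event $s(\bar x)>R/\sqrt m$. Until $R$ is fixed, $C$ does not depend on it.

Let $\bar r$ be the overall frequency of payoff 1 in the data. Conditional on $\bar r$, the data has the same distribution at all ties, namely the uniform one over arrangements. Denote it by $P_0(\cdot\mid\bar r)$. Under it $\bar x_a$ has mean $\bar r$ and variance at most $\bar r(1-\bar r)/m$. By Chebyshev's inequality, for large $R$,
$$P_0(\mathcal E\mid\bar r)\le4n\,\bar r(1-\bar r)/R^2\le\tfrac12 .$$
Define
$$b(\bar r)=\frac{E_0[1_{\mathcal E}(g-u)\mid\bar r]}{P_0(\mathcal E^c\mid\bar r)},\qquad f=\begin{cases}g&\text{on }\mathcal E,\\u-b(\bar r)&\text{on }\mathcal E^c.\end{cases}$$
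The entries of $b$ sum to zero and $|b|\le16n\,\bar r(1-\bar r)/R^2$. So $f$ is a rule for large $R$. The difference $D=f-u$ has expectation zero at every tie.

Suppose $\sqrt m\,s_G>R_0$. Since $u\cdot\mu\le\max_a\mu_a$, we have $E_G[1_{\mathcal E}(g-u)]\cdot\mu\ge-\mathrm{Reg}(g,G)$. So, for large $R$,
$$\mathrm{Gain}(f,G)\ge\gamma s_G-C_0/\sqrt m-4ns_G/R^2\ge0 .$$

Suppose $0<\sqrt m\,s_G\le R_0$. Let $\mu^0$ be the point of $[\min_a\mu_a,\max_a\mu_a]$ closest to $\frac12$. Let $V=\mu^0(1-\mu^0)>0$ and let $G^0$ be the binary tie with mean $\mu^0$. Under both $G$ and $G^0$, all payoff variances are at most $V$, so $\mathcal E$ has probability at most $16nV/R^2$. Under both, concavity gives $E\,\bar r(1-\bar r)\le V$. Hence $E|D|^2\le CV/R^2$ under both.

Squared Hellinger distance is subadditive over independent observations and is bounded by the $\chi^2$ divergence. So
$$\sum_X\Big(\sqrt{P_G(X)}-\sqrt{P_{G^0}(X)}\Big)^2\le\sum_a\frac{m_a(\mu_a-\mu^0)^2}{V}\le\frac{Cms_G^2}{V}.$$
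By the Cauchy–Schwarz inequality,
$$|E_GD|=|E_GD-E_{G^0}D|\le\big(2E_G|D|^2+2E_{G^0}|D|^2\big)^{1/2}\big(Cms_G^2/V\big)^{1/2}\le C\sqrt m\,s_G/R .$$
Therefore $\mathrm{Gain}(f,G)\ge(\gamma/R_0-C/R)\sqrt m\,s_G^2$. Fix $R$ so large that all these requirements are met. Then $f$ is non-guessing.

The rules $f$ and $g$ agree on $\mathcal E$. By Hoeffding's inequality $P_G(\mathcal E^c)\le Ce^{-cms_G^2}$. With (12) we obtain
$$B_m(f)-B_m\le C\int s_G\,e^{-cms_G^2}\,dQ\le Cm^{-n/2}.$$

*Lower bound.* Let $f$ be non-guessing. Let $\ell(X)\ge0$ be the highest posterior mean minus the posterior mean payoff of $f(X)$. Let $P_Q$ be the distribution of the data under the prior. Then $B_m(f)-B_m=E_{P_Q}\ell$.

Let $\bar P$ be the distribution of the data at a binary tie whose mean is uniform on $[\frac13,\frac23]$. Under both $P_Q$ and $\bar P$, data sets with the same number of successes for each action are equally likely. Under $P_Q$ any vector of such numbers has probability at least
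$$\min\pi\cdot\prod_a(m_a+1)^{-1}\ge cm^{-n}.$$
Under $\bar P$ it has probability at most $Cm^{-(n+1)/2}$. To see this, bound $n-1$ of the binomial probabilities by $Cm^{-1/2}$ and integrate the last one over the mean. Thus
$$E_{P_Q}\ell\ge c\,m^{-(n-1)/2}E_{\bar P}\ell .$$

Under $\bar P$ the expected choice of $f$ is $q$, while that of the empirical success rule tends to $p(0;\lambda)\ne q$. So there is $\varepsilon>0$ such that, for large $m$, the two rules choose different actions with probability at least $2\varepsilon$. By the central limit theorem there is $\delta>0$ such that, for large $m$, the two highest sample means differ by at least $\delta/\sqrt m$ with probability at least $1-\varepsilon$. Neither constant depends on $f$. By (11),
$$E_{\bar P}\ell\ge\varepsilon\,(\delta/\sqrt m-2C/m).$$
Hence $B_m(f)-B_m\ge cm^{-n/2}$ for all large $m$. ■
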